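# Sample Complexity of Matrix Factorization: Statistic Sharing and Application to Dictionary Learning and NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples make the training error of a matrix factorization model reliable? For $K$-means the answer is nearly linear in $K$, whatever the data dimension. For sparse dictionary learning and non-negative matrix factorization (NMF), the known bounds grow with the dimension, require incoherent atoms, or contain powers of $K$ that are not known to be necessary. In this paper, we determine the correct exponents. Our upper bounds use a fact also used in federated matrix factorization: a Gram statistic and a cross statistic suffice to rebuild the squared loss. For $s$-sparse coding with $K$ arbitrary atoms, $4\le s\le K/8$, we show that the worst-case generalization gap on $N$ samples is of order $\min\{1,s\sqrt{K\log(eK/s)/N}\}$, up to one factor $\log N$. For NMF and $N\ge K^2$ it is $K^{1-o(1)}/\sqrt N$, up to the same factor. For $\ell_1$-constrained coding it is $\sqrt{K/N}$, up to logarithms. None of the upper bounds depends on the dimension.

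## I. Introduction

Matrix factorization (MF) represents data $\mathbf X=[\mathbf x_1,\ldots,\mathbf x_N]\in\mathbb R^{M\times N}$ by a dictionary $\mathbf W\in\mathbb R^{M\times K}$, whose columns are called atoms, and one code per sample. After the codes are minimized out, the problem reads

$$\min_{\mathbf W\in\mathcal W}F_N(\mathbf W)\triangleq\frac1N\sum_{i=1}^N\ell(\mathbf W,\mathbf x_i),\qquad \ell(\mathbf W,\mathbf x)\triangleq\min_{\mathbf h\in\mathcal H}\|\mathbf x-\mathbf W\mathbf h\|^2. \tag{1}$$

Different sets $\mathcal W$ and $\mathcal H$ give clustering, sparse dictionary learning and NMF. Since the dictionary is later applied to new data, one needs to know when $F_N$ is uniformly close to its expectation.

### A. Related Works

Maurer and Pontil [2] gave dimension-free bounds for (1). Up to logarithms, their bound on the gap is of order $K/\sqrt N$ for codes in a fixed $\ell_1$ ball and $K^{3/2}/\sqrt N$ for NMF. The works [3]–[5] discretize all entries of $\mathbf W$ and obtain roughly $\sqrt{MK/N}$.

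For codes with at most $s$ nonzero entries, [3] assumes a small Babel function and [4] assumes a restricted isometry condition. Such assumptions make the loss Lipschitz in $\mathbf W$. Without them it is not even continuous, since the atoms $\mathbf e_1$ and $\mathbf e_1+\eta\mathbf e_2$ represent $\mathbf e_2$ exactly for every $\eta\neq0$.

Clustering is better understood. The rate $\sqrt{K/N}$ is correct for $K$-means up to logarithms [6], [7]; see [8] for subspace clustering and [9] for recent refinements. Treating an $s$-sparse model as a clustering model, however, produces $\binom Ks$ clusters.

In summary, to our knowledge two questions have remained open. Firstly, does sparse dictionary learning have a dimension-free bound without incoherence, and at what rate? Secondly, what are the true exponents of $K$ in the examples of [2]? In particular, does NMF have the same rate as $K$-means?

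### B. Contributions

We answer both questions. One step, the reduction in Section IV, draws in part on the FedMGS algorithm of Wang and Chang [1]. There, a server rebuilds the entire cost in $\mathbf W$ from the statistics $\mathbf H\mathbf H^\top$ and $\mathbf X\mathbf H^\top$, and only a few clients participate at a time. For the upper bounds, we describe the loss with few bits, which bounds its metric entropy.

1. For bounded codes, we show that noisy versions of a Gram statistic and a cross statistic suffice. This gains a factor $\sqrt K$, up to logarithms, in both of the above bounds of [2].

2. For unbounded sparse codes, we show that every dictionary is, up to a limit, the server's solution for just $2K$ suitably chosen clients. Their statistic $\mathbf H\mathbf H^\top$ absorbs all ill-conditioning, so no incoherence is needed.

3. We prove matching lower bounds. For sparse coding, a dictionary can store order $Ks^2\log(K/s)$ bits, each readable by one data point. For NMF, it can store $K^{2-o(1)}$ bits by means of a locally decodable code.

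The table lists the sample sizes for a gap $\varepsilon$, with logarithms omitted.

| Model | Earlier dimension-free bound | Upper bound here | Lower bound here |
|---|---|---|---|
| Fixed $\ell_1$ ball | $K^2/\varepsilon^2$ | $K/\varepsilon^2$ | $K/\varepsilon^2$ |
| NMF | $K^3/\varepsilon^2$ | $K^2/\varepsilon^2$ | $K^{2-o(1)}/\varepsilon^2$ for $\varepsilon\le K^{-o(1)}$ |
| $s$-sparse | only under incoherence | $Ks^2/\varepsilon^2$ | $Ks^2/\varepsilon^2$ |

**Synopsis:** Section II states the models and the statistics. Sections III and IV give the upper bounds, Section V gives the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $[n]=\{1,\ldots,n\}$. The symbols $C,c>0$ denote absolute constants that may change between lines. The Gaussian width of a set $\mathcal T$ is $w(\mathcal T)=\mathbb E\sup_{\mathbf u\in\mathcal T}|\langle\mathbf g,\mathbf u\rangle|$, where $\mathbf g$ is standard normal. For $1\le s\le K$ we write

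$$D\triangleq s\log(eK/s),$$

so that $\binom Ks\le e^D$ and $D\ge\max\{s,\log(eK)\}$.

## II. Generalization Model and the Two Statistics

### A. Generalization Model

The samples are i.i.d. from a distribution on the unit ball of $\mathbb R^M$, and $F(\mathbf W)=\mathbb E\,\ell(\mathbf W,\mathbf x)$. As in [2]–[5], we study the worst-case gap

$$\Delta\triangleq\sup_{\text{distributions}}\mathbb E\sup_{\mathbf W\in\mathcal W}|F(\mathbf W)-F_N(\mathbf W)|.$$

Every empirical minimizer has expected excess risk at most $2\Delta$. We consider three models.

- **$\ell_1$ coding** ($\Delta_{\ell_1}$): the atoms have norm at most one, and $\|\mathbf h\|_1\le\lambda$ with $\lambda\ge1$.
- **NMF** ($\Delta_{\rm NMF}$): $\mathbf x$, $\mathbf W$ and $\mathbf h$ are entrywise non-negative.
- **Sparse coding** ($\Delta_s$): $\mathbf W$ is arbitrary, and $\mathbf h$ has at most $s$ nonzero entries, of any size.

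In each model $\mathbf 0\in\mathcal H$, so $0\le\ell\le1$.

Equip $\mathbb R^N$ with the norm $\|\mathbf v\|_N=\|\mathbf v\|/\sqrt N$. Let $\mathcal N(\varepsilon)$ be the largest $\varepsilon$-covering number, over all samples, of the set of loss vectors $(\ell(\mathbf W,\mathbf x_i))_{i\in[N]}$. Symmetrization and Dudley's inequality [19] give

$$\Delta\le\frac C{\sqrt N}\Big(1+\int_{1/\sqrt N}^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\Big). \tag{2}$$

### B. Statistic Sharing

FedMGS [1] rests on the identity

$$\|\mathbf X-\mathbf W\mathbf H\|_F^2=\|\mathbf X\|_F^2-2\langle\mathbf W,\mathbf X\mathbf H^\top\rangle+\langle\mathbf W^\top\mathbf W,\mathbf H\mathbf H^\top\rangle, \tag{3}$$

which is also used in online dictionary learning [10]. We read it in both directions.

- A party holding $\mathbf W^\top\mathbf W$ and $\mathbf W^\top\mathbf X$ can minimize over the codes without knowing $\mathbf W$. Section III uses this direction.
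- A party holding $\mathbf H\mathbf H^\top\succ0$ and $\mathbf X\mathbf H^\top$ can minimize over the dictionary, and obtains $\mathbf X\mathbf H^\top(\mathbf H\mathbf H^\top)^{-1}$. Section IV uses this direction.

## III. Bounded Codes by Sharing Noisy Statistics

### A. Encoding Scheme

Suppose that a sender knows $\mathbf W$ and a receiver, who knows the samples, wants the loss vector. The Gram matrix alone has $K^2$ entries, which is too many to send. The sender therefore transmits

$$\mathbf Y=\mathbf W+\tau\mathbf Z,\qquad \mathbf S=\mathbf A\begin{bmatrix}\mathbf I_K\\ \mathbf W\end{bmatrix}, \tag{4}$$

where $\mathbf Z\in\mathbb R^{M\times K}$ and $\mathbf A\in\mathbb R^{r\times(K+M)}$ are independent standard Gaussian matrices. Following (3), the receiver computes

$$\hat\ell_i=\min_{\mathbf h\in\mathcal H}\Big\{\|\mathbf x_i\|^2-2\langle\mathbf Y^\top\mathbf x_i,\mathbf h\rangle+\frac1r\|\mathbf S\mathbf h\|^2-\|\mathbf h\|^2\Big\}. \tag{5}$$

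Because of the noise, the information in (4) is controlled by $\|\mathbf W\|_F^2$, and not by the number of entries. Combining a random projection with noise is in the spirit of the inner-product sketches of Alon and Klartag [11].

### B. Generalization Analysis

**Assumption 1.** $\mathcal H$ is a compact subset of the unit ball that contains $\mathbf 0$. There is $B\ge1$ with $\|\mathbf W\|_F\le B$ for all $\mathbf W\in\mathcal W$.

**Assumption 2.** There is $\omega\ge1$ such that $w(\mathcal H)\le\omega$ and, for all $\mathbf W\in\mathcal W$,

$$w\Big(\Big\{\frac{\mathbf W\mathbf h}{\max\{1,\|\mathbf W\mathbf h\|\}}:\mathbf h\in\mathcal H\Big\}\Big)\le\omega .$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $0<\varepsilon\le1$,*

$$\log\mathcal N(\varepsilon)\le\frac{CB^2\omega^2}{\varepsilon^2},\qquad\text{and hence}\qquad \Delta\le\frac{CB\omega\log(eN)}{\sqrt N}.$$

**Proof:** See Appendix A.

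**Corollary 1.** *For every $M$,*

$$\Delta_{\ell_1}\le C\lambda^2\sqrt{\frac{K\log(2K)}N}\,\log(eN),\qquad \Delta_{\rm NMF}\le\frac{CK\log(eN)}{\sqrt N}.$$

**Proof:** For $\ell_1$ coding, replace $\mathbf W$ by $\lambda\mathbf W$ and let $\mathcal H$ be the unit $\ell_1$ ball. Both sets in Assumption 2 lie in convex hulls of $2K$ vectors of norm at most $\lambda$. We may thus take $B=\lambda\sqrt K$ and $\omega=\lambda\sqrt{2\log(2K)}$.

For NMF, scale the nonzero atoms to unit norm and give zero atoms the coefficient zero. Since atoms have non-negative inner products, $\|\mathbf h\|\le\|\mathbf W\mathbf h\|$. For an optimal code, $\mathbf W\mathbf h$ is the projection of $\mathbf x$ onto a convex cone, so its norm is at most one. Hence $\mathcal H$ may be restricted to the non-negative part of the unit ball, and we may take $B=\omega=\sqrt K$. ∎

## IV. Sparse Codes by Partial Participation

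### A. Reduction to $2K$ Clients

Theorem 1 does not apply to sparse coding directly, because optimal codes can be arbitrarily large.

**Virtual clients:** Let $\mathbf W$ have full column rank; Appendix B shows that this loses no generality. Define

$$\mathcal P=\{\mathbf h:\ \mathbf h\text{ is }s\text{-sparse},\ \|\mathbf W\mathbf h\|\le1\}.$$

This set contains the optimal codes of all points in the unit ball. We regard each $\mathbf h\in\mathcal P$ as a client that holds the sample $\mathbf W\mathbf h$ and the code $\mathbf h$. Only $2K$ clients participate. They are selected by the exchange argument of optimal design [12].

**Lemma 1.** *There is a rank-$K$ matrix $\mathbf H=[\mathbf h_1,\ldots,\mathbf h_{2K}]$ with columns in $\mathcal P$ such that $\mathbf h^\top(\mathbf H\mathbf H^\top)^{-1}\mathbf h\le1$ for all $\mathbf h\in\mathcal P$.*

**Proof:** The set $\mathcal P$ is compact and spans $\mathbb R^K$. Choose the columns to maximize $\det\mathbf G$, where $\mathbf G=\mathbf H\mathbf H^\top$. The maximum is positive.

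Given $\mathbf h\in\mathcal P$, put $a=\mathbf h^\top\mathbf G^{-1}\mathbf h$ and $\mathbf G_1=\mathbf G+\mathbf h\mathbf h^\top$. Since $\sum_p\mathbf h_p^\top\mathbf G_1^{-1}\mathbf h_p\le K$, one of these $2K$ terms is at most $1/2$. Replacing that $\mathbf h_p$ by $\mathbf h$ gives the determinant

$$(1-\mathbf h_p^\top\mathbf G_1^{-1}\mathbf h_p)\det\mathbf G_1\ge\tfrac12(1+a)\det\mathbf G .$$

Maximality yields $a\le1$. ∎

**Change of variables:** Let $\mathbf V=\mathbf W\mathbf H$ collect the participants' samples, so that $\|\mathbf V\|_F^2\le2K$. Put $\mathbf H^+=\mathbf H^\top(\mathbf H\mathbf H^\top)^{-1}$. Then $\mathbf W=\mathbf V\mathbf H^+$ is exactly the server's minimizer of (3) for these clients.

For $T\subset[K]$ with $|T|=s$, let $\boldsymbol\Pi_T(\mathbf H)$ be the orthogonal projector onto the span of the columns of $\mathbf H^+$ indexed by $T$. Define

$$\mathcal C(\mathbf H)=\bigcup_T\{\mathbf c\in\operatorname{range}\boldsymbol\Pi_T(\mathbf H):\ \|\mathbf c\|\le1\}.$$

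Every $\mathbf c\in\mathcal C(\mathbf H)$ equals $\mathbf H^+\mathbf h$ for an $s$-sparse $\mathbf h$. Conversely, Lemma 1 gives $\mathbf H^+\mathbf h\in\mathcal C(\mathbf H)$ for all $\mathbf h\in\mathcal P$. Therefore

$$\ell(\mathbf W,\mathbf x)=\min_{\mathbf c\in\mathcal C(\mathbf H)}\|\mathbf x-\mathbf V\mathbf c\|^2\qquad\text{for all }\|\mathbf x\|\le1. \tag{6}$$

In (6), both the dictionary and the codes are bounded. All ill-conditioning has moved into $\mathbf H$, which has only $2Ks$ nonzero entries.

**Remark 1.** A few sparse codes are also used as the unknowns in the approximation scheme of [13], which seeks one near-optimal dictionary for a fixed data set. Identity (6) is exact, and it holds for every full-rank dictionary and every point.

### B. Generalization Analysis

**Theorem 2.** *For every $M$, $N$ and $1\le s\le K$,*

$$\Delta_s\le C\sqrt{\frac{KD}N}\,\big(\sqrt s+\log(eN)\big).$$

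**Proof:** See Appendix B.

The term with $\sqrt s$ is the cost of describing $\mathbf H$. The term with $\log(eN)$ is the cost of sharing the noisy statistics of $\mathbf V$. The next section shows that the first cost cannot be avoided.

## V. Lower Bounds

Say that $R\ge2$ points are *separated with margin $\chi>0$* if, for each $\sigma\in\{0,1\}^R$, some $\mathbf W_\sigma\in\mathcal W$ has loss $0$ where $\sigma=1$ and loss at least $\chi$ where $\sigma=0$.

**Lemma 2.** *If such points exist, then $\Delta\ge\frac\chi8\min\{1,\sqrt{R/N}\}$. If moreover $N\le R/2$, then under the uniform distribution on these points every sample has an exact empirical minimizer with excess risk at least $\chi/2$.*

**Proof:** Use the uniform distribution, and let $N_i$ count the occurrences of point $i$. Setting $\sigma_i=0$ exactly when $N_i<N/R$ gives

$$F(\mathbf W_\sigma)-F_N(\mathbf W_\sigma)\ge\frac\chi{2N}\sum_i|N_i-N/R|.$$

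The binomial variable $N_i$ has variance $v\ge N/(2R)$ and fourth central moment at most $v+3v^2$. Hölder's inequality gives

$$\mathbb E|N_i-N/R|\ge v/\sqrt{1+3v}\ge\tfrac12\min\{v,\sqrt v\},$$

which proves the first claim.

For the second claim, let $\sigma$ indicate the observed points. Then $F_N(\mathbf W_\sigma)=0$ and $F(\mathbf W_\sigma)\ge\chi/2$, whereas the all-one pattern has zero risk. ∎

**Theorem 3.** *If $4\le s\le K/8$ and $M\ge CD$, then sparse coding separates at least $cKsD$ points with margin $1/500$. Consequently,*

$$\Delta_s\ge c\min\Big\{1,\ s\sqrt{\frac{K\log(eK/s)}N}\Big\}.$$

**Proof:** See Appendix C.

Since $\Delta_s\le1$, Theorems 2 and 3 agree up to a constant when $s\ge\log^2(eN)$, and up to $C\log(eN)$ otherwise. The construction adapts the bit extraction technique for neural networks [15].

**Theorem 4.** *For all sufficiently large $K$ and all $M\ge K$,*

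$$\Delta_{\rm NMF}\ge e^{-C\sqrt{\log K\log\log K}}\,\min\Big\{1,\frac K{\sqrt N}\Big\}.$$

**Proof:** See Appendix D.

Thus the exponent of $K$ in Corollary 1 is optimal, and NMF does not have the $K$-means rate. Storing codewords in the parameters follows the lower bounds of Feldman [16] and of Magen and Shamir [17], where the loss can be designed freely. Here the loss is prescribed, so the decoder must be built from at most $K$ non-negative atoms. We do this by local decoding of Reed–Muller codes [18].

**Remark 2.** The rate $\sqrt{K/N}$ cannot be beaten by any learner in any of the three models when $M\ge2K$. The argument is the standard one of [6], [8].

Give orthonormal coordinate vectors $\mathbf e_{k,\pm}$, $k\in[K]$, the probabilities $(1\pm\epsilon\theta_k)/(2K)$, where $\theta$ is uniform on $\{\pm1\}^K$ and $\epsilon=\min\{1/2,\sqrt{K/(6N)}\}$. Let $\boldsymbol\Pi$ project onto the span of the learned atoms, and put

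$$\hat\theta_k=\|\boldsymbol\Pi\mathbf e_{k,+}\|^2-\|\boldsymbol\Pi\mathbf e_{k,-}\|^2\in[-1,1].$$

Since $\operatorname{tr}\boldsymbol\Pi\le K$ and the optimal risk is at most $(1-\epsilon)/2$, the excess risk is at least $\frac\epsilon{2K}\sum_k(1-\theta_k\hat\theta_k)$. Flipping $\theta_k$ changes the law of the sample by at most $3N\epsilon^2/K$ in relative entropy. Pinsker's inequality gives $\mathbb E\,\theta_k\hat\theta_k\le1/2$, so the expected excess risk is at least $\epsilon/4$.

Hence empirical minimization is minimax optimal, up to logarithms, for fixed $\lambda$ and for fixed $s$.

## VI. Conclusion

We have used Gram and cross statistics to bound the entropy of factorization losses. This gives dimension-free generalization rates with optimal exponents for $\ell_1$ coding, NMF and sparse coding, without any incoherence assumption.

Some questions remain. Theorems 3 and 4 concern the uniform gap and worst-case empirical minimizers, so other learners may do better for NMF or for growing $s$. The margin in Theorem 4 is $K^{-o(1)}$, which leaves NMF at a fixed constant accuracy undecided. We also do not know whether the factor $\log(eN)$ can be removed.

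## Appendix A: Proof of Theorem 1

Fix the samples and $\mathbf W\in\mathcal W$. In (4), take $\tau=\varepsilon/(32\omega)$ and $r=\lceil C\omega^2/\varepsilon^2\rceil$. Write $\mu(\mathbf h)=\max\{1,\|\mathbf W\mathbf h\|\}$.

**Error of the Gram statistic:** The matrix deviation inequality [19, Thm. 9.1.1] states that, for any bounded set $\mathcal T$,

$$\mathbb E\sup_{\mathbf u\in\mathcal T}\big|\|\mathbf A\mathbf u\|-\sqrt r\|\mathbf u\|\big|\le Cw(\mathcal T).$$

Apply it to $\mathcal T=\{(\mathbf h,\mathbf W\mathbf h)/\mu(\mathbf h):\mathbf h\in\mathcal H\}$, which has radius at most $\sqrt2$ and width at most $2\omega$. By Markov's inequality and the choice of $r$, with probability at least $3/4$ we have $|\|\mathbf A\mathbf u\|/\sqrt r-\|\mathbf u\||\le\varepsilon/256$ on $\mathcal T$. On this event,

$$\Big|\frac1r\|\mathbf S\mathbf h\|^2-\|\mathbf h\|^2-\|\mathbf W\mathbf h\|^2\Big|\le\frac\varepsilon{64}\,\mu(\mathbf h)^2\qquad\forall\,\mathbf h\in\mathcal H. \tag{7}$$

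**Error of the cross statistic:** Let $\beta_i=\tau\sup_{\mathbf h\in\mathcal H}|\langle\mathbf Z^\top\mathbf x_i,\mathbf h\rangle|$. The vector $\mathbf Z^\top\mathbf x_i$ is distributed as $\|\mathbf x_i\|\mathbf g$, and the supremum is 1-Lipschitz in $\mathbf g$. The Gaussian Poincaré inequality gives

$$\mathbb E\beta_i^2\le\tau^2(\omega^2+1)\le2\tau^2\omega^2 .$$

Hence, with probability at least $3/4$,

$$\|\boldsymbol\beta\|_N\le\sqrt8\,\tau\omega<\varepsilon/10. \tag{8}$$

**Error of the loss:** Under (7), the expression in braces in (5) differs from $\|\mathbf x_i-\mathbf W\mathbf h\|^2$ by at most $\varepsilon\mu^2/64+2\beta_i$. For codes with $\mu\le4$ this is at most $\varepsilon/4+2\beta_i$, and an optimal code has $\mu\le2$. For codes with $\mu>4$,

$$\|\mathbf x_i-\mathbf W\mathbf h\|^2-\varepsilon\mu^2/64\ge(\mu-1)^2-\mu^2/64\ge1\ge\ell(\mathbf W,\mathbf x_i).$$

It follows that $|\hat\ell_i-\ell(\mathbf W,\mathbf x_i)|\le\varepsilon/4+2\beta_i$. By (8), with probability at least $1/2$ the receiver's vector is at distance less than $\varepsilon/2$ from the true loss vector.

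**Derivation of the main result:** The rows of $\mathbf S$ are independent with law $N(\mathbf 0,\mathbf I+\mathbf W^\top\mathbf W)$. The relative entropy of the law of $(\mathbf Y,\mathbf S)$ with respect to its law at $\mathbf W=\mathbf 0$ is therefore

$$\frac{\|\mathbf W\|_F^2}{2\tau^2}+\frac r2\Big(\|\mathbf W\|_F^2-\log\det(\mathbf I+\mathbf W^\top\mathbf W)\Big)\le\frac{CB^2\omega^2}{\varepsilon^2}. \tag{9}$$

Take $n$ dictionaries whose loss vectors are pairwise more than $\varepsilon$ apart, and send one chosen uniformly at random. The mutual information is bounded by (9). Nearest-vector decoding succeeds with probability at least $1/2$. Fano's inequality gives

$$\tfrac12\log n\le CB^2\omega^2/\varepsilon^2+\log2 .$$

A maximal separated set is a cover, which proves the entropy bound. The bound on $\Delta$ follows from (2). ∎

## Appendix B: Proof of Theorem 2

**Reduction to full column rank:** Embed $\mathbf x$ as $(\mathbf x,\mathbf 0)\in\mathbb R^{M+K}$ and replace $\mathbf W$ by $[\mathbf W^\top,\eta\mathbf I]^\top$. The loss becomes the minimum of $\|\mathbf x-\mathbf W\mathbf h\|^2+\eta^2\|\mathbf h\|^2$ over $s$-sparse $\mathbf h$, which decreases to $\ell(\mathbf W,\mathbf x)$ as $\eta\downarrow0$. By dominated convergence, it suffices to bound the gap over dictionaries of full column rank. For these, (6) holds.

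**Counting the code sets:** Call $\mathbf H\in\mathbb R^{K\times2K}$ *admissible* if it has rank $K$ and $s$-sparse columns. Rounding its entries may change the projectors drastically, so we count sign patterns instead.

**Lemma 3.** *For $0<\delta\le1$ there is a family of at most $\exp(CKs(D+\log(1/\delta)))$ admissible matrices with the following property. For each admissible $\mathbf H$, some member $\mathbf H'$ satisfies $\|\boldsymbol\Pi_T(\mathbf H)-\boldsymbol\Pi_T(\mathbf H')\|\le\delta$ for all $T$.*

**Proof:** For each column, fix an $s$-element set containing its support. There are at most $e^{2KD}$ choices, and each leaves $n=2Ks$ real variables.

Let $\mathbf A_T$ consist of the columns of $\mathbf H^\top\operatorname{adj}(\mathbf H\mathbf H^\top)$ indexed by $T$. Its entries have degree at most $2K-1$, and

$$\boldsymbol\Pi_T(\mathbf H)=\frac{\mathbf A_T\operatorname{adj}(\mathbf A_T^\top\mathbf A_T)\mathbf A_T^\top}{\det(\mathbf A_T^\top\mathbf A_T)}.$$

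The denominator is positive for admissible $\mathbf H$. Numerator and denominator have degree at most $4Ks$.

Compare each entry of each projector with each multiple of $\delta/(2K)$ in $[-1,1]$. After clearing denominators, these comparisons are the signs of $m$ polynomials of degree at most $4Ks$, where $n\le m\le20K^3e^D/\delta$. Warren's theorem, in the form given in [14], states that $m\ge n$ polynomials of degree at most $d$ in $n$ variables have at most $(8edm/n)^n$ sign patterns in $\{-,0,+\}^m$.

Keep one admissible matrix for each pattern that has one. If two matrices share a pattern, the entries of their projectors differ by at most $\delta/(2K)$. The projectors then differ by at most $\delta$ in norm. The stated count follows from $\log K\le D$. ∎

**Derivation of the main result:** Take $\delta=\varepsilon/(4\sqrt{2K})$. Each point of $\mathcal C(\mathbf H)$ is within $\delta$ of $\mathcal C(\mathbf H')$, and conversely. Since $\|\mathbf V\|\le\sqrt{2K}$, replacing $\mathbf H$ by $\mathbf H'$ in (6) changes the square root of the loss by at most $\varepsilon/4$. Both losses are at most one, so the loss changes by at most $\varepsilon/2$.

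Now fix $\mathbf H'$. Apply Theorem 1 at scale $\varepsilon/2$ to the code set $\mathcal C(\mathbf H')\subset\mathbb R^{2K}$ and to all $\mathbf V$ with $\|\mathbf V\|_F\le\sqrt{2K}$. Both sets in Assumption 2 lie in the unit ball and in a union of at most $e^D$ subspaces of dimension at most $s$. By Gaussian concentration, their widths are at most $\sqrt s+\sqrt{2D}\le3\sqrt D$.

Taking the union of these covers over $\mathbf H'$ gives

$$\log\mathcal N(\varepsilon)\le CKs\big(D+\log(1/\varepsilon)\big)+CKD/\varepsilon^2 .$$

Substitution into (2) completes the proof. ∎

## Appendix C: Proof of Theorem 3

**Parameters:** Put

$$p=\lfloor(s-1)/3\rfloor,\quad q=s-1-2p,\quad b=\lfloor\log_4(K/(2s))\rfloor,\quad m=\lfloor K/2\rfloor .$$

Then $s/6\le p\le q\le s/2$ and $b\ge c\log(eK/s)$.

Choose unit vectors $\mathbf u_1,\ldots,\mathbf u_m$ in dimension $O(s+\log K)$ that are pairwise at least $1/2$ apart and such that any $s$ of them are linearly independent. A generic small perturbation of a sphere packing has these properties. There is then $\kappa\ge1$ such that $\sum_k|\theta_k|\le\kappa\|\sum_k\theta_k\mathbf u_k\|$ whenever at most $s$ coefficients are nonzero. Set $\eta=1/(20\kappa)$.

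Index the bits of $\sigma$ by $(k,j,t,i)\in[m]\times[p]\times[q]\times[b]$. There are $mpqb\ge cKsD$ of them. Pack them into digits and real numbers by

$$a_{kjt}=\sum_{i=1}^b2^{i-1}\sigma_{kjti},\qquad z_{kj}=\frac12+\eta\sum_{t=1}^qa_{kjt}2^{-bt}\in[0.5,\,0.55].$$

**Construction:** The space is the orthogonal sum of a visible part and a hidden part. The visible part contains the $\mathbf u_k$ and, orthogonally to them, orthonormal vectors $\mathbf e_0,\mathbf f_j,\mathbf g_{ti}$. The hidden part has the orthonormal basis $\boldsymbol\alpha_j,\boldsymbol\alpha'_j,\boldsymbol\gamma_t,\boldsymbol\xi$. The total dimension is $O(D)$. The atoms are listed below, where $a$ ranges over $\{0,\ldots,2^b-1\}$.

| Atom | Visible part | Hidden part |
|---|---|---|
| storage $k$ | $\mathbf e_0+\mathbf u_k$ | $-\sum_j\big((1-z_{kj})\boldsymbol\alpha_j+z_{kj}\boldsymbol\alpha'_j\big)-\sum_t\boldsymbol\gamma_t-\boldsymbol\xi/2$ |
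| idle $j$ (two atoms) | $\mathbf 0$ | $\boldsymbol\alpha_j$ or $\boldsymbol\alpha'_j$ |
| reading $j$ (two atoms) | $\mathbf f_j$ | $\boldsymbol\alpha_j$ or $\boldsymbol\alpha'_j+\boldsymbol\xi$ |
| digit $(t,a)$ | $\mathbf 0$ | $\boldsymbol\gamma_t-\eta a2^{-bt}\boldsymbol\xi$ |
| marked digit $(t,a,i)$, present only if bit $i$ of $a$ is 1 | $\mathbf g_{ti}$ | $\boldsymbol\gamma_t-\eta a2^{-bt}\boldsymbol\xi$ |

There are at most $m+4p+q4^b\le K/2+K/6+K/4$ atoms, and we fill the remaining columns with zeros. The dictionary $\mathbf W_\sigma$ is obtained by multiplying all hidden parts by a large number $\Lambda$. The data points are the unit vectors

$$\mathbf x_{kjti}=\tfrac12(\mathbf e_0+\mathbf u_k+\mathbf f_j+\mathbf g_{ti}),$$

which do not depend on $\sigma$.

**The case $\sigma_{kjti}=1$:** Combine the following $1+2p+q=s$ atoms.

- Take storage atom $k$ with coefficient one.
- For $j$ take the two reading atoms, and for each other index $j'$ take the two idle atoms. At each index $j'$, including $j$, use the coefficients $1-z_{kj'}$ and $z_{kj'}$.
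- For each $t'$ take the digit $(t',a_{kjt'})$ with coefficient one. At $t'=t$, use the version marked by $i$.

The hidden parts cancel, and the visible parts sum to $2\mathbf x_{kjti}$. Thus the loss is zero for every $\Lambda$.

**The case $\sigma_{kjti}=0$:** We first show that no $s$-sparse combination with zero hidden part is within distance less than $1/10$ of $2\mathbf x_{kjti}$. Suppose that one is, and let $\theta_{k'}$ be its storage coefficients.

The $\mathbf e_0$ coordinate shows that $\theta=\sum_{k'}\theta_{k'}$ lies in $(0.9,1.1)$. The $\mathbf u$ component shows that $\sum_{k'}|\theta_{k'}|\le1.1\kappa$. Hence $|\sum_{k'}\theta_{k'}z_{k'j'}-\theta/2|<0.1$ for every $j'$. The storage atoms therefore contribute a nonzero amount to each of the $s-1$ coordinates $\boldsymbol\alpha_{j'},\boldsymbol\alpha'_{j'},\boldsymbol\gamma_{t'}$.

Every other nonzero atom touches exactly one of these coordinates. The combination must thus consist of one storage atom $k'$ and exactly one atom for each such coordinate. Cancellation forces their coefficients to be $\theta(1-z_{k'j'})$, $\theta z_{k'j'}$ and $\theta$, respectively. We now read off the remaining coordinates.

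1. Since $\|\theta\mathbf u_{k'}-\mathbf u_k\|<0.1$, we have $k'=k$.
2. The coefficient of $\mathbf f_{j'}$ is $0$, lies in $[0.4,0.61]$, or equals $\theta$, according to whether zero, one or two reading atoms are used at $j'$. So both are used at $j$, and none elsewhere.
3. Let $a_1,\ldots,a_q$ be the chosen digits. The $\boldsymbol\xi$ coordinate gives $z_{kj}=\frac12+\eta\sum_{t'}a_{t'}2^{-bt'}$. Uniqueness of the expansion gives $a_t=a_{kjt}$.
4. The coefficient of $\mathbf g_{ti}$ is nonzero, so bit $i$ of $a_t$ is 1.

Hence $\sigma_{kjti}=1$, a contradiction.

It remains to choose $\Lambda$. Fix a support. The attainable pairs of visible part and unscaled hidden part form a closed subspace. If the loss on this support stayed below $1/500$ as $\Lambda\to\infty$, the minimizing pairs would have a limit point in that subspace. This point would have zero hidden part and distance less than $1/20$ from $\mathbf x_{kjti}$, which we have just excluded.

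There are finitely many supports and points, so one value of $\Lambda$ gives margin $1/500$ for all of them. Lemma 2 completes the proof. ∎

## Appendix D: Proof of Theorem 4

**The code:** Put

$$\kappa=\log_2K,\qquad b=\big\lceil\sqrt{\kappa\log_2\kappa}\,\big\rceil,\qquad d=\Big\lfloor\frac{\kappa-\log_2(16\kappa)}b\Big\rfloor,$$

and let $Q=2^b$, $\nu=bd$ and $L=Q^d=2^\nu$. For large $K$ we have $Q\ge4$, $d\ge1$, and

$$8\nu L\le K/2,\qquad L\ge K/(16\kappa Q). \tag{10}$$

Fix $I\subset\mathbb F_Q$ of size $\lceil Q/(2d)\rceil$, and an $\mathbb F_2$-linear map $\varphi:\mathbb F_Q\to\mathbb F_2$ with $\varphi(1)=1$. For each $k\in[\lfloor K/2\rfloor]$, let a message $\sigma_k:I^d\to\{0,1\}$ be given. Interpolate it by a polynomial $f_k$ over $\mathbb F_Q$ whose individual degrees are below $|I|$. Its total degree is below $Q/2\le Q-2$. Define the binary codeword $c_k=\varphi\circ f_k$ on $\mathbb F_Q^d$.

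A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$. Hence

$$\sigma_k(z)=\bigoplus_{t\in\mathbb F_Q\setminus\{0\}}c_k(z+ty)\qquad\text{for all }z\in I^d,\ y\neq0. \tag{11}$$

**The decoding circuit:** Identify $\mathbb F_Q^d$ additively with $\mathbb F_2^\nu$. The circuit has $L$ input wires, indexed by $y$, followed by $\nu$ layers of switches. A switch in layer $r$ acts on two wires whose indices differ only in bit $r$. It passes them under setting 0 and swaps them under setting 1.

The *query* $z$ gives all switches in layer $r$ the setting $z_r$. On input $c_k$, wire $y$ of the last layer then carries $c_k(z+y)$.

The nonzero indices split into $J=(L-1)/(Q-1)\ge L/Q$ punctured lines through the origin. Each line feeds a chain of binary XOR gates, which ends in a *test gate*. Wire $0$ ends in a *discard gate*. These $L$ gates have only one setting each. By (11), every test gate receives $\sigma_k(z)$.

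A *configuration* of a gate consists of a setting and values for its inputs, which together determine its outputs. All configurations are allowed, except that a test gate allows only the input 1.

**Atoms and data:** Use one coordinate for each pair (wire, bit value), one for each pair (gate, setting), and one label coordinate for each $k$. There are at most $8\nu L$ non-label coordinates. An atom *reads* the value $v$ on wire $e$ by having a 1 at $(e,v)$. It *writes* $v$ on $e$ by having a 1 at $(e,1-v)$.

- For each allowed configuration, a gate atom has a 1 at its (gate, setting) coordinate, reads its inputs and writes its outputs.
- Storage atom $k$ has the entry $\sqrt L$ at label $k$ and writes $c_k$ on the input wires.

All other entries are zero. There are at most $4\nu L+4L\le8\nu L$ gate atoms. By (10), both the dimension and the number of atoms are at most $K$, and we pad with zeros.

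Let $\tilde{\mathbf x}_{kz}$ equal 1 on all wire coordinates and on the gate settings prescribed by query $z$. Let it equal $\sqrt L$ at label $k$, and 0 elsewhere. The data point $\mathbf x_{kz}=\tilde{\mathbf x}_{kz}/\sqrt{9\nu L}$ is non-negative, lies in the unit ball, and does not depend on the messages.

**The case $\sigma_k(z)=1$:** Run the circuit on $c_k$ with query $z$. Add storage atom $k$ and the atoms of all configurations that occur. Each wire is written once and read once, with the same value, so the sum is $\tilde{\mathbf x}_{kz}$. The loss is zero.

**The case $\sigma_k(z)=0$:** Let $\mathbf h\ge\mathbf 0$ be arbitrary, and put $\boldsymbol\rho=\mathbf W_\sigma\mathbf h-\tilde{\mathbf x}_{kz}$. Let $v(e)$ be the value of wire $e$ when the circuit is run on $c_k$ with query $z$. Write $\rho_e$ for the residual at $(e,1-v(e))$, and $\rho_g$ for the residual at the prescribed setting of gate $g$.

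Let $p_e$ be the total coefficient of the atoms that write $v(e)$ on $e$. Let $q_e$ be the total coefficient of those that read the wrong value $1-v(e)$. These are exactly the atoms that meet the coordinate $(e,1-v(e))$, so

$$p_e+q_e=1+\rho_e .$$

For an input wire, $p_e\ge h_k$, where $h_k$ is the coefficient of storage atom $k$. Thus

$$q_e\le|\rho_e|+|1-h_k|. \tag{12}$$

Now let $e$ be an output of a gate $g$. Its *parents* are the inputs that determine it under the prescribed setting: one for a switch and two for an XOR gate. The atoms of $g$ with this setting have total coefficient $1+\rho_g$. Each of them writes $v(e)$ unless it misreads a parent. Non-negativity gives $p_e\ge1+\rho_g-\sum_{e'}q_{e'}$, where $e'$ ranges over the parents. Therefore

$$q_e\le|\rho_e|+|\rho_g|+\sum_{e'}q_{e'}. \tag{13}$$

If $e$ enters a test gate $g$, then $v(e)=0$, while the only atom of $g$ reads 1. Hence $q_e=1+\rho_g$.

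Starting from each of the $J$ test gates, apply (13) repeatedly and finish with (12). The resulting trees share no wire, and each gate residual is charged at most twice. Summing over the trees gives

$$J\le2\sum_{\text{non-label }i}|\rho_i|+L|1-h_k|\le\big(2\sqrt{8\nu L}+\sqrt L\big)\|\boldsymbol\rho\|\le7\sqrt{\nu L}\,\|\boldsymbol\rho\|.$$

Here we used that the residual at label $k$ is $\sqrt L(h_k-1)$. Since $J\ge L/Q$, we obtain $\|\boldsymbol\rho\|^2\ge L/(49\nu Q^2)$. After rescaling,

$$\ell(\mathbf W_\sigma,\mathbf x_{kz})\ge\chi\triangleq\frac1{441\nu^2Q^2}.$$

**Derivation of the main result:** We have separated

$$R=\lfloor K/2\rfloor\,|I|^d\ge\lfloor K/2\rfloor\,L/(2d)^d$$

points with margin $\chi$. Each of $Q$, $\nu$, $\kappa$ and $(2d)^d$ is at most $\exp(C\sqrt{\log K\log\log K})$. By (10), both $\chi$ and $R/K^2$ are at least $\exp(-C\sqrt{\log K\log\log K})$. Lemma 2 completes the proof. ∎
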